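# Linear Policies in Distributionally Robust LQ Control with Non-Gaussian Nominal Noise: Sharp Bounds and a Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear policies are known to be optimal for distributionally robust Linear Quadratic Gaussian (LQG) control when the noise distributions range over Kullback-Leibler (KL) balls with Gaussian centres. We remove the Gaussian assumption. We consider finite-horizon output feedback with independent zero-mean noises, each ranging over a closed convex set of distributions whose covariances are bounded above and away from zero. We prove that an LQG controller is optimal up to a factor $\kappa$ that depends only on these sets. For scalar noise, $\kappa$ is the largest variance times the least Fisher information. For every such set, $\kappa$ is the best plant-independent factor against controllers that know the distribution. For sets of symmetric distributions, it is also the best factor against minimax controllers. Linear policies are optimal for all plants if and only if every covariance in the set is dominated by that of a Gaussian member. For a KL ball, this holds exactly when the centre is Gaussian. For a sub-Gaussian centre with variance proxy $\Gamma$ and negative log-density of curvature at most $L$, we obtain the factor $\lambda_{\max}(L\Gamma)$ at every radius, and show that no smaller factor is valid for all such centres and radii.

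## I. Introduction

Distributionally robust LQG control protects a linear system against errors in the noise model by minimizing the worst expected quadratic cost over an ambiguity set. Fochesato, Falconi, Zorzi, Ferrante and Lygeros [1] constrain each noise term to a KL ball around a Gaussian. Their main result [1, Theorem 4] is that a linear policy is optimal and a Gaussian distribution is worst-case. Nominal models obtained from data, however, are often mixtures, kernel estimates or bounded distributions. The worst case then need not be Gaussian, and nonlinear filters can exploit its shape.

We study the same game for general ambiguity sets. We keep the finite horizon, the independence and the zero means of [1]. Each set is only required to be convex and weakly closed, with covariances bounded above and away from zero. We attach to such a set an index $\kappa\ge1$ that compares its covariances with its Fisher information matrices.

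Our main result, Theorem 6, shows that an LQG controller is within the factor $\kappa$ of every causal policy, for every plant and horizon. The competing policy may even know the distribution. Against this benchmark the factor cannot be lowered for any set, in any noise dimension. For sets of symmetric distributions it cannot be lowered against the minimax policy either. The theorem of [1] is the case $\kappa=1$, and we prove its converse: whenever $\kappa>1$, linear policies are strictly suboptimal for some plant.

We then turn to KL balls whose centre has a density and a square-exponential moment. The index equals one only for Gaussian centres. It is finite at every positive radius if the density is lower semicontinuous. For log-smooth sub-Gaussian centres we bound it by a condition number, independently of the radius and the dimension.

*Literature review.* Optimality of linear policies was established for Gaussian-centred Wasserstein balls in [2], and then for KL balls [1], Sinkhorn balls [4] and stationary noise [5]. The most general result we know of is due to Taşkesen, Iancu, Koçyiğit and Kuhn [3]. It assumes a Gaussian centre and a divergence that is minimized by a Gaussian among distributions with given first two moments. It also treats infinite horizons and, under an orthogonality condition, nonzero means, which we do not. Elliptical centres are covered for the Wasserstein distance in [3], [6], where the adversary may use dependent noise. All these results are sufficient conditions for exact optimality. They give no converse, and no guarantee for KL balls with non-Gaussian centres.

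Our proofs use several earlier ideas. The comparison of an upper and a lower bound in purified observations comes from [1], [2]. Our lower bound is a control version of the posterior Cramér-Rao bound [10], which for linear filtering replaces covariances by inverse Fisher information matrices [11]. The role of the least Fisher information, and its variational description, are due to Huber [7], [8]; see [9] for filtering. The nonlinear policies below are one-step estimators in the spirit of [13]. The converse is related to the Kagan-Linnik-Rao theorem [12], which characterizes a single Gaussian distribution by the optimality of the sample mean. What we add is the exact constant for vector noise whose distribution may change at every step, the converse for sets of distributions, and the bounds for KL balls.

*Outline.* Section II collects background and Section III states the problem. Section IV contains the main theorem, Section V treats KL balls, and Section VI gives examples. Section VII concludes. All proofs are in the appendices.

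## II. Preliminaries

*Notation.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|=(\mathbb E|X|^2)^{1/2}$ for a random vector $X$. The covariance of a zero-mean distribution $\mathbb P$ is $\Sigma(\mathbb P)$. A distribution is *symmetric* if it is invariant under $\xi\mapsto-\xi$. Sets of distributions carry the weak topology.

*Relative entropy ambiguity sets.* A distribution $\hat{\mathbb P}$ on $\mathbb R^d$ is a *regular centre* if it has zero mean, a density $\hat p$, and $\mathbb E_{\hat{\mathbb P}}e^{a|\xi|^2}<\infty$ for some $a>0$. For $\rho\ge0$, let
$$\mathcal B(\hat{\mathbb P},\rho)=\{\mathbb P:\ \mathrm{KL}(\mathbb P\|\hat{\mathbb P})\le\rho,\ \mathbb E_{\mathbb P}\xi=0\}.$$
The divergence is convex and lower semicontinuous in $\mathbb P$. For measurable $g\ge0$ it satisfies the Donsker-Varadhan inequality
$$\mathbb E_{\mathbb P}\,g\le \mathrm{KL}(\mathbb P\|\hat{\mathbb P})+\log\mathbb E_{\hat{\mathbb P}}\,e^{g}.\tag{1}$$

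*Fisher information.* A function $s\in L^2(\mathbb P;\mathbb R^d)$ is a *score* of $\mathbb P$ if $\mathbb E[\nabla\varphi]=\mathbb E[\varphi s]$ for all $\varphi\in C_c^\infty(\mathbb R^d)$. For a smooth positive density $p$, it equals $-\nabla\log p$. The Fisher information is $\mathrm F(\mathbb P)=\mathbb E[ss^\top]$. The statement $\mathrm F(\mathbb P)\preceq\Lambda$ includes the existence of a score. If there is none, we set $\operatorname{Tr}\mathrm F(\mathbb P)=\infty$. The following facts are classical.

**Lemma 1.**

i. Let $\mathbb P$ have zero mean, finite covariance and a score $s$. Then $\mathbb Es=0$, $\mathbb E[\xi s^\top]=I$ and $\mathrm F(\mathbb P)\succeq\Sigma(\mathbb P)^{-1}$, with equality if and only if $\mathbb P$ is Gaussian.

ii. The set $\{(\mathbb P,\Lambda):\mathrm F(\mathbb P)\preceq\Lambda\}$ is closed and convex, and
$$\operatorname{Tr}\mathrm F(\mathbb P)=\sup_{\psi\in C_c^\infty(\mathbb R^d;\mathbb R^d)}\mathbb E_{\mathbb P}\big[2\operatorname{div}\psi-|\psi|^2\big].\tag{2}$$

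*Convex optimization.* We use the minimax theorem in the following form.

**Lemma 2** (Sion [14]). Let $X,Y$ be convex subsets of topological vector spaces, one of them compact. If $f:X\times Y\to\mathbb R$ is convex and continuous in $x$ and concave and continuous in $y$, then $\inf_x\sup_yf=\sup_y\inf_xf$.

## III. Problem setup

Consider the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,\qquad t=0,\dots,T-1.$$
A policy $\pi$ consists of Borel maps $u_t=\pi_t(y_{0:t})$. For $Q,Q_T\succeq0$ and $R\succ0$, its cost is
$$\mathcal J(\pi,\mathbb P)=\mathbb E_{\mathbb P}\Big[\sum_{t=0}^{T-1}(x_t^\top Qx_t+u_t^\top Ru_t)+x_T^\top Q_Tx_T\Big].$$
List the $2T+1$ exogenous vectors $x_0,w_t,v_t$ as $\xi=(\xi_i)_i$. They are independent, and the distribution of $\xi_i$ is chosen from a set $\mathcal B_i$. Let $\mathfrak B$ be the resulting set of product distributions.

We call a set $\mathcal B$ of zero-mean distributions *admissible* if it is nonempty, convex and closed, and there are constants $0<\underline\sigma\le\overline\sigma<\infty$ with
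$$\underline\sigma I\preceq\Sigma(\mathbb P)\preceq\overline\sigma I\qquad\text{for all }\mathbb P\in\mathcal B.$$
Such a set is tight, hence compact. The closure $\mathcal S(\mathcal B)$ of its set of covariances is compact and convex. All sets $\mathcal B_i$ are assumed admissible.

We compare three values:
$$\underline{\mathcal V}=\sup_{\mathbb P\in\mathfrak B}\inf_\pi\mathcal J,\qquad \mathcal V=\inf_\pi\sup_{\mathbb P\in\mathfrak B}\mathcal J,\qquad \mathcal V_{\rm lin}=\inf_{\pi\text{ affine}}\ \sup_{\mathbb P\in\mathfrak B}\mathcal J .$$
Here $\mathcal V$ is the value of the robust control problem, and $\underline{\mathcal V}$ is the value for a controller that is told the distribution. Clearly $\underline{\mathcal V}\le\mathcal V\le\mathcal V_{\rm lin}$.

### A. The index of an ambiguity set

For an admissible set $\mathcal B$, define
$$\kappa(\mathcal B)=\inf\big\{c>0:\ \forall\,\mathbb P\in\mathcal B\ \ \exists\,\mathbb P'\in\mathcal B\ \text{ with }\ \mathrm F(\mathbb P')\preceq c\,\Sigma(\mathbb P)^{-1}\big\},\tag{3}$$
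with $\inf\emptyset=\infty$. The index is invariant under invertible linear changes of the noise. For scalar noise,
$$\kappa(\mathcal B)=\sup_{\mathbb P\in\mathcal B}\operatorname{Var}(\mathbb P)\cdot\inf_{\mathbb P\in\mathcal B}\mathrm F(\mathbb P).$$

**Lemma 3.**

i. Every ball $\mathcal B(\hat{\mathbb P},\rho)$ with a regular centre is admissible.

ii. If $\kappa=\kappa(\mathcal B)<\infty$, then for each $\Sigma\in\mathcal S(\mathcal B)$ some $\mathbb P'\in\mathcal B$ has $\mathrm F(\mathbb P')\preceq\kappa\Sigma^{-1}$.

iii. We have $\kappa(\mathcal B)\ge1$. Equality holds if and only if for each $\Sigma\in\mathcal S(\mathcal B)$ the set $\mathcal B$ contains a Gaussian with covariance $\Sigma'\succeq\Sigma$.

## IV. Theoretical analysis

### A. Problem re-parametrization

Let $\eta_t$ be $y_t$ minus the output of a noise-free copy of the system that starts at zero and receives the same inputs. Causal policies in $y$ correspond to causal policies in $\eta$, and affine ones to affine ones [15], [1]. Stacking the dynamics and absorbing the square roots of the cost weights gives
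$$\eta=\mathbf D\xi,\qquad \mathcal J(\pi,\mathbb P)=\mathbb E_{\mathbb P}|\mathbf Hu+\mathbf G\xi|^2 .$$
The matrix $\mathbf D$ has full row rank because $v_t$ enters $\eta_t$ directly. The matrix $\mathbf H$ has full column rank because $R\succ0$.

For block lower triangular $\mathbf U$ and $\boldsymbol\Sigma=\operatorname{diag}(\Sigma_i)\succ0$, put
$$\Phi(\mathbf U)=\mathbf{HUD}+\mathbf G,\qquad \mathcal C(\boldsymbol\Sigma)=\min_{\mathbf U}\operatorname{Tr}\big(\Phi(\mathbf U)\boldsymbol\Sigma\,\Phi(\mathbf U)^\top\big).$$
This is the standard LQG value for noise $\mathcal N(0,\boldsymbol\Sigma)$. It is positively homogeneous in $\boldsymbol\Sigma$.

### B. Analysis of the upper bound

The best affine policy is found as in [1], [2].

**Proposition 4.** Let $\boldsymbol\Sigma^\star$ maximize $\mathcal C$ over $\prod_i\mathcal S(\mathcal B_i)$, and let $\pi^\star$ be the LQG policy for $\mathcal N(0,\boldsymbol\Sigma^\star)$. Then
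$$\sup_{\mathbb P\in\mathfrak B}\mathcal J(\pi^\star,\mathbb P)=\mathcal V_{\rm lin}=\mathcal C(\boldsymbol\Sigma^\star).$$

### C. Analysis of the lower bound

The lower bound in [1] restricts the adversary to Gaussians, of which our sets may contain none. We replace it with the following bound, which needs no regularity of the policy.

**Proposition 5.** Let $\mathbb P=\bigotimes_i\mathbb P_i$, where $\mathbb P_i$ has zero mean, finite covariance and $\mathrm F(\mathbb P_i)\preceq\Sigma_i^{-1}$ with $\Sigma_i\succ0$. Then every policy satisfies $\mathcal J(\pi,\mathbb P)\ge\mathcal C(\operatorname{diag}(\Sigma_i))$.

### D. Performance of linear policies

To state sharpness, we isolate one ambiguity set. A *$\mathcal B$-instance* is a problem of Section III, with any horizon and any state and input dimensions, in which every $v_t$ ranges over $\mathcal B$, while $x_0$ and the $w_t$ have known nondegenerate Gaussian distributions.

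**Theorem 6.**

i. Let $\kappa=\max_i\kappa(\mathcal B_i)<\infty$. There is $\mathbb P^\circ\in\mathfrak B$ such that
$$\sup_{\mathbb P\in\mathfrak B}\mathcal J(\pi^\star,\mathbb P)\le\kappa\,\inf_\pi\mathcal J(\pi,\mathbb P^\circ).$$
In particular, $\mathcal V_{\rm lin}\le\kappa\underline{\mathcal V}\le\kappa\mathcal V$. If $\kappa=1$, then $\mathbb P^\circ$ can be taken Gaussian and $(\pi^\star,\mathbb P^\circ)$ is a saddle point.

ii. Let $\mathcal B$ be admissible and $1\le c<\kappa(\mathcal B)\le\infty$. There is a $\mathcal B$-instance with
$$\mathcal V_{\rm lin}>c\,\underline{\mathcal V}\qquad\text{and}\qquad\mathcal V_{\rm lin}>\mathcal V .$$
If every member of $\mathcal B$ is symmetric, the instance can be chosen so that also $\mathcal V_{\rm lin}>c\,\mathcal V$.

Thus $\kappa(\mathcal B)$ is the supremum of $\mathcal V_{\rm lin}/\underline{\mathcal V}$ over all $\mathcal B$-instances. For sets of symmetric distributions it is also the supremum of $\mathcal V_{\rm lin}/\mathcal V$. Taking $c=1$ and using Lemma 3 gives the converse.

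**Corollary 7.** For an admissible set $\mathcal B$, the following are equivalent.

a. Every $\mathcal B$-instance is solved by an affine policy.

b. Every $\mathcal B$-instance has a saddle point formed by a linear policy and a Gaussian distribution.

c. For every $\mathbb P\in\mathcal B$, the set $\mathcal B$ contains a Gaussian with covariance $\succeq\Sigma(\mathbb P)$.

**Remark 1.** The cost of $\pi^\star$ depends only on second moments. Hence Theorem 6.i remains true if the adversary may use any uncorrelated coupling of the marginals, as in [3]. Part ii uses independence.

## V. KL balls with non-Gaussian centres

We say that a regular centre is *$(L,\Gamma)$-bounded*, for $L,\Gamma\succ0$, if $\hat p=e^{-W}$ with $W$ finite and
$$\tfrac12\xi^\top L\xi-W(\xi)\ \text{ is convex},\qquad \mathbb E_{\hat{\mathbb P}}\,e^{z^\top\xi}\le e^{z^\top\Gamma z/2}\quad\forall z.\tag{4}$$
For smooth $W$, the first condition reads $\nabla^2W\preceq L$. The density need not be log-concave or symmetric.

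**Theorem 8.** Let $\mathcal B=\mathcal B(\hat{\mathbb P},\rho)$ have a regular centre and $\rho\ge0$.

i. $\kappa(\mathcal B)=1$ if and only if $\hat{\mathbb P}$ is Gaussian.

ii. If $\rho>0$ and $\hat p$ is lower semicontinuous, then $\kappa(\mathcal B)<\infty$.

iii. If $\hat{\mathbb P}$ is $(L,\Gamma)$-bounded, then $\kappa(\mathcal B)\le\lambda_{\max}(L\Gamma)$.

A Gaussian centre satisfies (4) with $L=\Gamma^{-1}$, so Theorems 6.i and 8.iii contain [1, Theorem 4]. The bound in part iii is achieved by the controller of [1] itself. It is also sharp for the minimax value, with no symmetry restriction on the ball.

**Proposition 9.**

i. Let each $\mathcal B_i$ be a ball of radius $\rho_i$ with an $(L_i,\Gamma_i)$-bounded centre, and let $c=\max_i\lambda_{\max}(L_i\Gamma_i)$. Let $\pi^{\rm G}$ be the optimal linear policy for the balls $\mathcal B(\mathcal N(0,\Gamma_i),\rho_i)$. Then $\sup_{\mathbb P\in\mathfrak B}\mathcal J(\pi^{\rm G},\mathbb P)\le c\,\underline{\mathcal V}$.

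ii. For all $c>c_0\ge1$, there are a scalar $(c,1)$-bounded centre, a radius $\rho$, and a scalar $\mathcal B(\hat{\mathbb P},\rho)$-instance with $T=1$ such that $\mathcal V_{\rm lin}>c_0\mathcal V$.

## VI. Examples

**Example 1** (Log-concave centres). Suppose $\hat{\mathbb P}$ has zero mean and $\Gamma^{-1}\preceq\nabla^2W\preceq L$. By the Brascamp-Lieb inequality [18], every exponential tilt of $\hat{\mathbb P}$ has covariance at most $\Gamma$. This covariance is the Hessian of the log-moment generating function, so (4) holds. The loss of linear feedback is therefore at most the condition number $\lambda_{\max}(L\Gamma)$. △

**Example 2** (Kernel estimates). Let $\hat{\mathbb P}=\nu*\mathcal N(0,H)$, where $\nu$ has zero mean and is supported on $\{m:m^\top H^{-1}m\le r^2\}$. Convexity of log-sum-exp gives $L=H^{-1}$, and Hoeffding's lemma gives $\Gamma=(1+r^2)H$. Hence $\kappa\le1+r^2$ for every radius, dimension and number of mixture components. △

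**Example 3** (Uniform noise). Let $\hat{\mathbb P}$ be uniform on $(-1,1)$. It has no score, so for $\rho=0$ the ratio $\mathcal V_{\rm lin}/\mathcal V$ is unbounded over all plants. By Theorem 8.ii, any $\rho>0$ makes it bounded.

By Wirtinger's inequality, the least Fisher information on $[-1,1]$ is $\pi^2$, attained by the density $\cos^2(\pi\xi/2)$. This density has divergence $1-\log2$ from $\hat{\mathbb P}$. For $\rho\ge1-\log2$ we thus have $\kappa=\pi^2\sigma_\rho^2$, where $\sigma_\rho^2\le1$ is the largest variance in the ball. The symmetric members of the ball have the same index. △

**Example 4** (A Gaussian centre is not enough). Consider the zero-mean $\chi^2$ ball of positive radius around a Gaussian. It is a closed convex subset of a KL ball, hence admissible. If $\kappa=1$, the argument for Theorem 8.i, with $f=2n/\hat p$, shows that the ratio $n/\hat p$ of two Gaussian densities is a nonconstant polynomial. This is impossible, so linear policies are strictly suboptimal for some plant. △

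## VII. Conclusions

For independent zero-mean noise with admissible ambiguity sets, a single index bounds the loss of linear output feedback uniformly over plants and horizons. It equals one exactly when linear policies are always optimal. Among KL balls with regular centres, the Gaussian-centred balls of [1] are the only ones with this property, but their controller retains a sharp guarantee for centres satisfying (4).

One quantity is left undetermined. For a fixed set that contains asymmetric distributions and has $\kappa>1$, we show only that the supremum of $\mathcal V_{\rm lin}/\mathcal V$ lies in $(1,\kappa]$.

## Appendix A: Auxiliary results

### Proof of Lemma 1

i. Smooth cut-offs extend the score identity to smooth functions with bounded gradient. The choices $\varphi=1$ and $\varphi=\xi_j$ give $\mathbb Es=0$ and $\mathbb E[\xi s^\top]=I$. In particular $\Sigma=\Sigma(\mathbb P)\succ0$, and
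$$\mathbb E\big[(s-\Sigma^{-1}\xi)(s-\Sigma^{-1}\xi)^\top\big]=\mathrm F(\mathbb P)-\Sigma^{-1}.$$
This vanishes exactly when $s=\Sigma^{-1}\xi$. That means the measure $e^{\xi^\top\Sigma^{-1}\xi/2}\,\mathbb P$ has zero distributional gradient, so $\mathbb P$ is Gaussian.

ii. If a score exists, density of $C_c^\infty$ in $L^2(\mathbb P)$ gives
$$\sup_\varphi\mathbb E[2a^\top\nabla\varphi-\varphi^2]=a^\top\mathrm F(\mathbb P)a .$$
Conversely, if this supremum is finite for each coordinate vector $a$, the Riesz representation theorem provides a score. So $\mathrm F(\mathbb P)\preceq\Lambda$ is equivalent to the inequalities $\mathbb E_{\mathbb P}[2a^\top\nabla\varphi-\varphi^2]\le a^\top\Lambda a$ for all $a,\varphi$. These are closed and affine in $(\mathbb P,\Lambda)$. Summing over coordinates gives (2). ∎

### Proof of Lemma 3

i. By (1), second moments are bounded on the ball. The mean is therefore weakly continuous there, and the ball is closed, convex and compact. The map $(\mathbb P,z)\mapsto\mathbb E_{\mathbb P}(z^\top\xi)^2$ is lower semicontinuous. It is positive for $|z|=1$ because $\mathbb P$ has a density. Compactness gives $\underline\sigma>0$.

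ii. Take $\Sigma(\mathbb P_n)\to\Sigma$ and $\mathbb P_n'\in\mathcal B$ with $\mathrm F(\mathbb P_n')\preceq(\kappa+1/n)\Sigma(\mathbb P_n)^{-1}$. By Lemma 1.ii, any limit point of $(\mathbb P_n')$ has the required property.

iii. Suppose $\kappa\le1$ and let $\Sigma\in\mathcal S(\mathcal B)$. Choose $\Sigma'\in\mathcal S(\mathcal B)$ of largest trace subject to $\Sigma'\succeq\Sigma$. Part ii gives $\mathbb P'\in\mathcal B$ with
$$\Sigma(\mathbb P')\succeq\mathrm F(\mathbb P')^{-1}\succeq\Sigma'/\kappa\succeq\Sigma'.$$
Maximality forces equality throughout. Hence $\kappa=1$, and $\mathbb P'=\mathcal N(0,\Sigma')$ by Lemma 1.i. The reverse implication follows from $\mathrm F(\mathcal N(0,\Sigma'))=\Sigma'^{-1}$. ∎

### Two lemmas on sign designs

Let $N$ be a multiple of $2^{dk}$. Let $X_1,\dots,X_N$ list every matrix in $\{\pm1\}^{d\times k}$ equally often, and write $\langle\cdot\rangle$ for the average over $i$. For a fixed $d\times d$ matrix $M$ we have $\langle X_i^\top MX_i\rangle=(\operatorname{Tr}M)I_k$.

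The next lemma shows that this identity survives, with an error independent of $k$, when $M$ varies arbitrarily with $i$. This is what controls an adversary who picks a different distribution at each step.

**Lemma 10.** If $\|M_i\|_F\le\gamma$ for all $i$, then
$$\big\|\langle X_i^\top M_iX_i\rangle-\langle\operatorname{Tr}M_i\rangle I_k\big\|_F\le2d\gamma .$$

*Proof.* The Frobenius inner product of this difference with $Z\in\mathbb R^{k\times k}$ is the average of the inner products of $M_i$ with $X_iZX_i^\top-(\operatorname{Tr}Z)I_d$. For independent uniform sign vectors $g,g'$,
$$\mathbb E(g^\top Zg')^2=\|Z\|_F^2,\qquad\mathbb E(g^\top Zg-\operatorname{Tr}Z)^2\le2\|Z\|_F^2 .$$
Hence $\langle\|X_iZX_i^\top-(\operatorname{Tr}Z)I_d\|_F^2\rangle\le2d^2\|Z\|_F^2$. The Cauchy-Schwarz inequality concludes the proof. ∎

**Lemma 11.** Let $\theta\sim\mathcal N(0,\frac\lambda NI_k)$ and $v_1,\dots,v_N$ be independent, and let $Y_i=X_i\theta+v_i$. Let $f_i:\mathbb R^d\to\mathbb R$ be bounded by $\beta$ and $\beta$-Lipschitz, and put $E=\langle f_i(Y_i)-\mathbb Ef_i(v_i)\rangle$. Let $Z=z^\top\theta+\sum_iZ_i$, where $Z_i$ is a zero-mean square-integrable function of $v_i$. Then
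$$\|EZ\|\le KN^{-1/2}\|Z\|,$$
where $K$ depends only on $d,k,\lambda,\beta$.

*Proof.* Write $E=E_0+\sum_iE_i$ with $E_i=(f_i(v_i)-\mathbb Ef_i(v_i))/N$. Then $|E_0|\le\beta\sqrt{dk}\,|\theta|$ and $|E_i|\le2\beta/N$. Also $\|Z\|^2=\|z^\top\theta\|^2+\sum_i\|Z_i\|^2$.

Independence and the Gaussian fourth moments give the claimed bound for $E_0Z$ and for $(\sum_iE_i)\,z^\top\theta$. For the remaining term,
$$\begin{aligned}\mathbb E\Big(\sum_iE_i\Big)^2\Big(\sum_iZ_i\Big)^2&=\sum_i\mathbb E[E_i^2Z_i^2]+\sum_{i\ne l}\big(\mathbb EE_i^2\,\mathbb EZ_l^2+2\,\mathbb E[E_iZ_i]\,\mathbb E[E_lZ_l]\big)\\&\le\frac{16\beta^2}N\sum_i\|Z_i\|^2.\qquad\blacksquare\end{aligned}$$

## Appendix B: Proofs of Section IV

### Proof of Proposition 4

The policy $u=\mathbf U\eta+q$ costs $\operatorname{Tr}(\Phi(\mathbf U)\boldsymbol\Sigma\Phi(\mathbf U)^\top)+|\mathbf Hq|^2$, so $q=0$ is optimal. The trace is linear in $\boldsymbol\Sigma$. It is strictly convex and coercive in $\mathbf U$, by the rank properties of $\mathbf H$ and $\mathbf D$.

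Lemma 2 and compactness give a saddle point whose second component is any prescribed maximizer $\boldsymbol\Sigma^\star$ of $\mathcal C$. Its first component is the unique best response to $\boldsymbol\Sigma^\star$, which is $\pi^\star$. ∎

### Proof of Proposition 5

Let $s$ stack the scores of the $\mathbb P_i$, and let $\boldsymbol\Sigma=\operatorname{diag}(\Sigma_i)$. By independence and Lemma 1.i,
$$\mathbb E[ss^\top]\preceq\boldsymbol\Sigma^{-1},\qquad\mathbb E[\xi s^\top]=I,$$
and $\mathbb E[\nabla\varphi]=\mathbb E[\varphi s]$ for every bounded smooth $\varphi$ with bounded gradient.

Let $\mathbf U$ attain $\mathcal C(\boldsymbol\Sigma)$, and put $\Phi=\Phi(\mathbf U)$ and $\zeta=\Phi\boldsymbol\Sigma s$. Optimality of $\mathbf U$ says that the $(t,r)$ block of $\mathbf H^\top\Phi\boldsymbol\Sigma\mathbf D^\top$ vanishes for $r\le t$.

Let $h$ be a column of $\mathbf H$ that multiplies a component of $u_t$, and put $a=\boldsymbol\Sigma\Phi^\top h$. The optimality condition gives $\mathbf D_{0:t}a=0$, where $\eta_{0:t}=\mathbf D_{0:t}\xi$. For $f\in C_c^\infty$, the function $f(\mathbf D_{0:t}\xi)$ is therefore constant in the direction $a$, so
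$$\mathbb E[f(\eta_{0:t})\,h^\top\zeta]=\mathbb E[f(\eta_{0:t})\,a^\top s]=0 .$$
By density this holds for all $f(\eta_{0:t})\in L^2$. Hence $\mathbb E[\zeta^\top\mathbf Hu]=0$ for every square-integrable causal $u$, including $u=\mathbf U\eta$.

If $\mathcal J(\pi,\mathbb P)<\infty$, then $u$ is square integrable because $R\succ0$. For $z=\mathbf Hu+\mathbf G\xi$ we obtain
$$\mathbb E[\zeta^\top z]=\mathbb E[\zeta^\top\Phi\xi]=\mathcal C(\boldsymbol\Sigma),\qquad\mathbb E|\zeta|^2\le\mathcal C(\boldsymbol\Sigma).$$
Therefore $\mathbb E|z|^2\ge2\,\mathbb E[\zeta^\top z]-\mathbb E|\zeta|^2\ge\mathcal C(\boldsymbol\Sigma)$. ∎

### Proof of Theorem 6.i

By Lemma 3.ii, choose $\mathbb P_i^\circ\in\mathcal B_i$ with $\mathrm F(\mathbb P_i^\circ)\preceq(\Sigma_i^\star/\kappa)^{-1}$. Let $\mathbb P^\circ$ be their product. Propositions 5 and 4 give
$$\inf_\pi\mathcal J(\pi,\mathbb P^\circ)\ge\mathcal C(\boldsymbol\Sigma^\star)/\kappa=\sup_{\mathbb P\in\mathfrak B}\mathcal J(\pi^\star,\mathbb P)/\kappa .$$
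If $\kappa=1$, Lemma 3.iii allows Gaussian $\mathbb P_i^\circ$, and the displayed inequality is the saddle point property. ∎

### Proof of Theorem 6.ii

We construct an estimation problem with the three required gaps and then embed it in a control problem. Let $d$ be the dimension of the noise.

*Step 1: one nonlinearity for the whole set.* Consider
$$\mathcal F=\{\Lambda:\mathrm F(\mathbb P)\preceq\Lambda\text{ for some }\mathbb P\in\mathcal B\}.$$
By Lemma 1.ii and compactness of $\mathcal B$, this set is closed and convex. It is also closed under adding positive semidefinite matrices.

Since $c<\kappa(\mathcal B)$, there is $\mathbb P_0\in\mathcal B$, with covariance $\Sigma_0$, such that $c\Sigma_0^{-1}\notin\mathcal F$. Strict separation gives $Z\succeq0$ with
$$\inf_{\Lambda\in\mathcal F}\operatorname{Tr}(Z\Lambda)>c\operatorname{Tr}(Z\Sigma_0^{-1}).$$
If $\mathcal F$ is empty, any $Z$ will do. Adding a small multiple of $I$, we may assume $Z\succ0$. Replacing the noise $v$ by $Z^{-1/2}v$, we may assume $Z=I$. This change is undone at the end by multiplying the output matrix by $Z^{1/2}$.

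Put $\iota=\operatorname{Tr}\Sigma_0^{-1}$, so that $\inf_{\mathcal B}\operatorname{Tr}\mathrm F>c\iota$. Apply Lemma 2 to (2), with $\mathcal B$ as the compact set and the $C^1$ norm on the functions $\psi$. This yields $j>c\iota$ and $\psi\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ with
$$\mathbb E_{\mathbb P}\big[2\operatorname{div}\psi-|\psi|^2\big]\ge j\qquad\text{for all }\mathbb P\in\mathcal B.\tag{5}$$
If all members of $\mathcal B$ are symmetric, then $-\psi(-\,\cdot)$ also satisfies (5). By concavity we may then take $\psi$ odd.

Let $\psi'$ denote the Jacobian, and let $\gamma$ bound both $\|\psi'\|_F$ and $|\psi|^2$.

*Step 2: linear estimation.* With the sign design of Appendix A, consider estimating $\theta\sim\mathcal N(0,\frac\lambda NI_k)$ from
$$Y_i=X_i\theta+v_i,\qquad i=1,\dots,N,$$
where the $v_i$ are independent with arbitrary distributions in $\mathcal B$. Let $r_{\rm lin}$ be the minimax mean squared error of affine estimators. Giving every $v_i$ the distribution $\mathbb P_0$ shows that
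$$r_{\rm lin}\ge\operatorname{Tr}\Big(\tfrac N\lambda I+\sum_iX_i^\top\Sigma_0^{-1}X_i\Big)^{-1}=\frac{k}{N(\iota+1/\lambda)}.\tag{6}$$

As in Proposition 4, $r_{\rm lin}$ is attained by a linear estimator $\ell$. It is the Gaussian posterior mean for some covariances $\Sigma_i^\star\in\mathcal S(\mathcal B)$. Its error $e=\ell-\theta$ has zero mean and satisfies $\|e\|^2\le r_{\rm lin}$ for all choices of the distributions. Every covariance in $\mathcal S(\mathcal B)$ is at most $(\overline\sigma/\underline\sigma)\Sigma_i^\star$, so
$$\mathbb E[ee^\top]\preceq\frac{\overline\sigma}{\underline\sigma}\Big(\tfrac N\lambda I+\sum_iX_i^\top(\Sigma_i^\star)^{-1}X_i\Big)^{-1}\preceq\frac{\overline\sigma^2}{\underline\sigma N}\,I.\tag{7}$$

*Step 3: a nonlinear correction.* Define the statistics
$$\Delta=\big\langle X_i^\top\big(\psi(Y_i)-\psi'(Y_i)X_i\ell\big)\big\rangle,\qquad\hat a=\max\{j/2,\ \langle\operatorname{div}\psi(Y_i)\rangle\},$$
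and $\hat M=\langle X_i^\top\psi'(Y_i)X_i\rangle$. The following deterministic quantities depend on the noise distributions:
$$\begin{aligned}b&=\langle X_i^\top\mathbb E\psi(v_i)\rangle,&\bar M&=\langle X_i^\top\mathbb E\psi'(v_i)X_i\rangle,\\a&=\langle\mathbb E\operatorname{div}\psi(v_i)\rangle,&\omega&=\langle\mathbb E|\psi(v_i)|^2\rangle.\end{aligned}$$
By (5), $2a-\omega\ge j$. Hence $a\ge j/2$ and $a^2\ge j(2a-j)\ge j\omega$. Put $\nu=\langle X_i^\top\psi(v_i)\rangle-b$.

In what follows, $O(\cdot)$ refers to $N\to\infty$ with $k,\lambda$ fixed, and is uniform over the noise distributions. For random vectors it is meant in the norm $\|\cdot\|$. Both $e$ and $\nu$ are $O(N^{-1/2})$.

By Taylor's theorem, $\psi(Y_i)-\psi'(Y_i)X_i\theta$ differs from $\psi(v_i)$ by at most a constant times $|\theta|^2=O(1/N)$. Thus $\Delta=b+\nu-\hat Me+O(1/N)$. Since $a\ge j/2$, we have $|\hat a-a|\le|\langle\operatorname{div}\psi(Y_i)\rangle-a|$. Lemma 11, applied entrywise, shows that $(\hat M-\bar M)e$, $(\hat a-a)e$ and $(\hat a-a)\nu$ are $O(1/N)$. Consequently
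$$\Delta-b=\nu-\bar Me+O(1/N),\tag{8}$$
$$e_1:=e+\frac{\Delta-b}{\hat a}=\frac\nu a+\Big(I-\frac{\bar M}a\Big)e+O(1/N).\tag{9}$$

By independence and Lemma 10,
$$N\|\nu\|^2\le\operatorname{Tr}\big\langle X_i^\top\mathbb E[\psi(v_i)\psi(v_i)^\top]X_i\big\rangle\le k\omega+2d\gamma\sqrt k .$$
By Lemma 10 and (7),
$$N\big\|(I-\bar M/a)e\big\|^2\le(4d\gamma/j)^2\,\overline\sigma^2/\underline\sigma .$$
Let $r_1$ be the supremum of $\|e_1\|^2$ over the noise distributions. These bounds, (9) and $\omega/a^2\le1/j$ give
$$\limsup_{N\to\infty}Nr_1\le k/j+K_0\sqrt k,$$
where $K_0$ does not depend on $k$ or $\lambda$.

Compare this with (6) and recall that $j>c\iota$. We can fix $c_1>c$, then $\lambda$ and $k$, so that
$$r_1\le r_{\rm lin}/c_1\qquad\text{for all large }N.\tag{10}$$

*Step 4: three estimators.*

(a) If the distributions are known, then $b$ is known. The estimator $\ell+(\Delta-b)/\hat a$ has error $e_1$, so its risk is at most $r_{\rm lin}/c_1$.

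(b) If all distributions are symmetric, then $\psi$ is odd and $b=0$. The same estimator then requires no knowledge of the distributions.

(c) In general, use $\ell+\varepsilon\Delta$ with $\varepsilon>0$ small. By (8) and (9), $\Delta-b=a(e_1-e)+O(1/N)$. Since $\mathbb Ee=0$, the bias $b$ drops out of the cross term:
$$\begin{aligned}2\,\mathbb E[e^\top\Delta]&=2a\,\mathbb E[e^\top(e_1-e)]+O(N^{-3/2})\\&\le a\big(\|e_1\|^2-\|e\|^2\big)+O(N^{-3/2}).\end{aligned}$$
Both $a$ and $\|\Delta\|$ are uniformly bounded. For $\varepsilon a\le1$ we obtain
$$\begin{aligned}\|e+\varepsilon\Delta\|^2&\le(1-\varepsilon a)\|e\|^2+\varepsilon a\,r_1+\varepsilon\,O(N^{-3/2})+\varepsilon^2O(1)\\&\le r_{\rm lin}-\varepsilon\Big[\tfrac j2\big(1-\tfrac1{c_1}\big)r_{\rm lin}-O(N^{-3/2})\Big]+\varepsilon^2O(1).\end{aligned}$$
By (6) and $c_1>1$, the bracket is bounded below by a positive number for large $N$. Fix such an $N$ satisfying (10), and then a small $\varepsilon$. The worst-case risk of this estimator is strictly below $r_{\rm lin}$.

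*Step 5: embedding.* Let $T=N$ and $\delta>0$. Take the state $x=(x^0,x^1,\dots,x^N)\in\mathbb R^k\times(\mathbb R^d)^N$, with time-invariant dynamics
$$x^0_{t+1}=x^0_t+u_t+w^0_t,\qquad x^i_{t+1}=x^{i+1}_t+w^i_t\quad(1\le i\le N),$$
where $x^{N+1}:=0$. The output $y_t$ is $x_t^1$ plus the measurement noise. Let $w_t\sim\mathcal N(0,\delta^2I)$, and let $x_0$ be $(\theta,X_1\theta,\dots,X_N\theta)$ plus an independent $\mathcal N(0,\delta^2I)$ vector. Take $Q=0$, $R=\delta I$ and terminal cost $|x_T^0|^2$. This is a $\mathcal B$-instance.

Labelling the measurement noises $v_1,\dots,v_N$, we have
$$y_{i-1}=Y_i+\delta g_i,\qquad x_T^0=\theta+\sum_tu_t+\delta g_0,$$
where $(g_0,\dots,g_N)$ is zero-mean Gaussian, independent of $(\theta,v)$, with a distribution that does not depend on $\delta$. Under an affine policy, $x_T^0$ equals $\theta$ plus an affine function of $Y$ plus an independent zero-mean term. Hence $\mathcal V_{\rm lin}\ge r_{\rm lin}$.

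Each estimator $\hat\theta$ of Step 4 has the form $M(y)y+m(y)$, with $M$ and $m$ bounded and Lipschitz, uniformly in $b$. Therefore
$$|\hat\theta(y)-\hat\theta(Y)|\le K(1+|Y|)\,|y-Y|$$
for a constant $K$. Apply $u_{T-1}=-\hat\theta(y)$ and zero inputs before. Since $y-Y$ is independent of $Y$, the cost of this policy tends to the risk of $\hat\theta$ as $\delta\to0$, uniformly over the noise distributions.

For small $\delta$, estimator (a) gives $\mathcal V_{\rm lin}>c\underline{\mathcal V}$, and estimator (c) gives $\mathcal V_{\rm lin}>\mathcal V$. In the symmetric case, estimator (b) gives $\mathcal V_{\rm lin}>c\mathcal V$. ∎

## Appendix C: Proofs of Section V

### Proof of Theorem 8.i

If $\hat{\mathbb P}$ is Gaussian, then $\mathcal N(0,\Sigma(\mathbb P))\in\mathcal B$ for every $\mathbb P\in\mathcal B$, by the maximum entropy property [1, Proposition 3]. So $\kappa=1$.

Conversely, let $\kappa=1$. By Lemma 3.iii, some Gaussian $\mathbb G\in\mathcal B$, with density $n$, maximizes $\mathbb E|\xi|^2$ over $\mathcal B$. If $\rho=0$, then $\hat{\mathbb P}=\mathbb G$.

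If $\rho>0$, Slater's condition holds at $\hat{\mathbb P}$. Hence, for some $\tau\ge0$, $\mathbb G$ maximizes $\mathbb E_{\mathbb P}|\xi|^2-\tau\,\mathrm{KL}(\mathbb P\|\hat{\mathbb P})$ over zero-mean distributions of finite divergence. The function $f=\log(n/\hat p)$ belongs to $L^1(\mathbb G)$.

Let $g$ be bounded with $\mathbb E_{\mathbb G}g=0$ and $\mathbb E_{\mathbb G}[g\xi]=0$. Differentiating along $(1+\varepsilon g)\mathbb G$ at $\varepsilon=0$ gives
$$\mathbb E_{\mathbb G}\big[g\,(|\xi|^2-\tau f)\big]=0 .$$
A linear functional that vanishes on the common kernel of finitely many others is a combination of them. So $|\xi|^2-\tau f$ is almost everywhere affine. It follows that $\tau>0$ and that $\log\hat p$ is a quadratic polynomial. Thus $\hat{\mathbb P}$ is Gaussian. ∎

### Proof of Theorem 8.ii

By lower semicontinuity there are $f_n\in C_c^\infty$ with $0\le f_n\le\sqrt{\hat p}$ and $f_n\to\sqrt{\hat p}$ pointwise. Put $h(\xi)=\xi/\sqrt{1+|\xi|^2}$.

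We have $\int\hat p\,\xi=0$ and $\int\hat p\,\xi h^\top\succ0$. By dominated convergence, for large $n$ there are vectors $z_n\to0$ with $\int f_n^2(1+z_n^\top h)\,\xi=0$. Let $q_n$ be $f_n^2(1+z_n^\top h)$ normalized to a density.

Then $q_n$ has zero mean and $q_n\le(1+o(1))\hat p$, so it lies in $\mathcal B$ for large $n$. Since $\sqrt{q_n}\in C_c^\infty$, it has finite Fisher information. Hence $\kappa\le\overline\sigma\,\lambda_{\max}(\mathrm F(q_n))<\infty$. ∎

### Proof of Theorem 8.iii

Change coordinates so that $\Gamma=I$, and put $c=\lambda_{\max}(L\Gamma)$. Then $W-\frac c2|\xi|^2$ is concave. Let
$$\mathcal G=\big\{\Sigma\succ0:\ \tfrac12(\operatorname{Tr}\Sigma-d-\log\det\Sigma)\le\rho\big\}$$
be the set of covariances of the ball around $\mathcal N(0,I)$. The following two claims imply the result.

*Claim 1. For each $\mathbb P\in\mathcal B$ there is $\Sigma\in\mathcal G$ with $\Sigma\succeq\Sigma(\mathbb P)$.*

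Let $0\preceq M\prec I$ and let $g$ be standard normal. By (4),
$$\mathbb E_{\hat{\mathbb P}}\,e^{\xi^\top M\xi/2}=\mathbb E_g\mathbb E_{\hat{\mathbb P}}\,e^{g^\top M^{1/2}\xi}\le\det(I-M)^{-1/2}.$$
So (1) gives $\operatorname{Tr}(M\Sigma(\mathbb P))+\log\det(I-M)\le2\rho$.

Let $\Sigma$ be obtained from $\Sigma(\mathbb P)$ by raising all eigenvalues below one to one, and take $M=I-\Sigma^{-1}$. Then $\operatorname{Tr}(M\Sigma(\mathbb P))=\operatorname{Tr}\Sigma-d$, which shows that $\Sigma\in\mathcal G$.

*Claim 2. For each $\Sigma\in\mathcal G$ there is $\mathbb P'\in\mathcal B$ with $\mathrm F(\mathbb P')\preceq c\Sigma^{-1}$.*

We first check that the entropy $\hat h=\mathbb E_{\hat{\mathbb P}}W$ is finite. Concavity bounds $W$ above by a quadratic. It also gives $\hat p(x+z)+\hat p(x-z)\ge2\hat p(x)e^{-c|z|^2/2}$. Integrating over $z$ shows that $\hat p$ is bounded, so $W$ is bounded below.

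For $K\succ0$, let $\mathbb P_K=\hat{\mathbb P}*\mathcal N(0,K)$, with entropy $h(K)\ge\hat h$ and Fisher information $\mathrm F_K$. We use two known facts, valid for any distribution of finite covariance in place of $\hat{\mathbb P}$.

- De Bruijn's identity [16]: $h$ is continuously differentiable on $\{K\succ0\}$, with $\nabla h(K)=\frac12\mathrm F_K$.
- The matrix Fisher information inequality [17]: $\mathrm F_{K+K'}^{-1}\succeq\mathrm F_K^{-1}+K'$ for $K\succ0$ and $K'\succeq0$. Singular $K'$ follow by continuity.

Put $\Lambda=c\Sigma^{-1}$ and fix $\varepsilon>0$. Maximize $h(K)-\frac12\operatorname{Tr}(\Lambda K)$ over $K\succeq\varepsilon I$. A maximizer $K=\varepsilon I+K_1$ exists, because $h(K)\le\frac12\log\det(2\pi e(\Sigma(\hat{\mathbb P})+K))$. The optimality conditions are
$$\mathrm F_K\preceq\Lambda,\qquad\mathrm F_KK_1=\Lambda K_1.\tag{11}$$

For $t\in[0,1]$, the Fisher information inequality gives
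$$0\prec\mathrm F_{\varepsilon I+tK_1}^{-1}\preceq\mathrm F_K^{-1}-(1-t)K_1 .$$
In particular, $I-\Lambda K_1=I-\mathrm F_KK_1$ has positive eigenvalues. Hence $\tilde\Sigma:=\Sigma-cK_1\succ0$. By de Bruijn's identity and (11),
$$\begin{aligned}h(K)-h(\varepsilon I)&\ge\tfrac12\int_0^1\operatorname{Tr}\big[K_1(\mathrm F_K^{-1}-(1-t)K_1)^{-1}\big]\,dt\\&=-\tfrac12\log\det(I-\Lambda K_1)=\tfrac12\log\frac{\det\Sigma}{\det\tilde\Sigma}.\end{aligned}$$

Jensen's inequality for $W-\frac c2|\xi|^2$ gives $\mathbb E_{\mathbb P_K}W\le\hat h+\frac c2\operatorname{Tr}K$. Since $\mathrm{KL}(\mathbb P_K\|\hat{\mathbb P})=\mathbb E_{\mathbb P_K}W-h(K)$ and $h(\varepsilon I)\ge\hat h$, we obtain
$$\begin{aligned}\mathrm{KL}(\mathbb P_K\|\hat{\mathbb P})&\le\tfrac{cd\varepsilon}2+\tfrac12\big(\operatorname{Tr}\Sigma-\log\det\Sigma\big)-\tfrac12\big(\operatorname{Tr}\tilde\Sigma-\log\det\tilde\Sigma\big)\\&\le\tfrac{cd\varepsilon}2+\rho .\end{aligned}$$
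The last step uses $\operatorname{Tr}\tilde\Sigma-\log\det\tilde\Sigma\ge d$.

Thus $\mathbb P_K\in\mathcal B(\hat{\mathbb P},\rho+cd\varepsilon/2)$ and $\mathrm F_K\preceq\Lambda$. These balls are compact and decrease to $\mathcal B$ as $\varepsilon\to0$. By Lemma 1.ii, any limit point $\mathbb P'$ has the required properties. ∎

### Proof of Proposition 9

i. Let $\boldsymbol\Sigma^{\rm G}$ be the maximizer of Proposition 4 for the Gaussian-centred balls. The cost of a linear policy is nondecreasing in the covariances. Claim 1 therefore gives $\sup_{\mathfrak B}\mathcal J(\pi^{\rm G},\cdot)\le\mathcal C(\boldsymbol\Sigma^{\rm G})$. Claim 2 and Proposition 5 give $\underline{\mathcal V}\ge\mathcal C(\boldsymbol\Sigma^{\rm G})/c$.

ii. For $m>0$, consider the density
$$\hat p_m(v)\propto\exp\Big(-\tfrac c2v^2+\tfrac{c-1}2(|v|-m)_+^2\Big).$$
Its potential has curvature between $1$ and $c$, so it is $(c,1)$-bounded as in Example 1. Let $\mathcal B$ be the ball of radius $\rho>0$ around it. By Claim 1, variances in $\mathcal B$ are bounded uniformly in $m$.

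We first show that the supremum of these variances is at least $2\rho$. As $x\to\infty$,
$$D_x:=\mathrm{KL}(\mathcal N(\pm x,1)\|\hat p_m)=x^2/2+O(x).$$
Mix $\hat p_m$ with $\frac12\mathcal N(x,1)+\frac12\mathcal N(-x,1)$, giving the latter the weight $\rho/D_x$. By convexity the mixture lies in $\mathcal B$. Its variance is at least $\rho x^2/D_x\to2\rho$.

Next fix $\mu\in(c_0,c)$. The normalizing constant of $\hat p_m$ is at least $\sqrt{2\pi/c}$. Applying (1) to $\frac\mu2v^2\mathbf 1_{|v|\le m}$ gives, for all $\mathbb P\in\mathcal B$ and all $m$,
$$\mathbb E_{\mathbb P}\big[v^2\mathbf 1_{|v|\le m}\big]\le s:=\tfrac2\mu\Big(\rho+\log\big(1+(1-\mu/c)^{-1/2}\big)\Big).$$
Choose $\rho$ with $2\rho>c_0s$, and then $\lambda$ with $2\rho\lambda/(2\rho+\lambda)>c_0s$.

Take $T=1$, $A=B=C=Q_T=1$, $Q=0$, $R=\delta$, $x_0\sim\mathcal N(0,\lambda)$ and $w_0\sim\mathcal N(0,\delta)$. Against measurement noise of variance $\sigma^2$, every affine policy costs at least $\lambda\sigma^2/(\lambda+\sigma^2)$. Hence $\mathcal V_{\rm lin}\ge2\rho\lambda/(2\rho+\lambda)$.

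Now consider the policy $u_0=-y_0\mathbf 1_{|y_0|\le m/2}$. If $|y_0|\le m/2$ and $|v_0|>m$, then $|x_0|>m/2$. The cost is therefore at most
$$s+\mathbb Ev_0^2\cdot\Pr(|x_0|>m/2)+\frac{4\,\mathbb E[x_0^2y_0^2]}{m^2}+\delta\,(1+\mathbb Ey_0^2).$$
This tends to $s$ as $m\to\infty$ and $\delta\to0$, uniformly over $\mathcal B$. For large $m$ and small $\delta$ we conclude that $\mathcal V_{\rm lin}>c_0\mathcal V$. ∎
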